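\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rows}{\mathrm{rows}}

\begin{document}
\title{Sharp Total Variation Thresholds for Finitely Exchangeable Arrays with Few Distinct Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how large a finitely exchangeable network must be for its $m$-node samples to be nearly infinitely exchangeable, given the number $N\le m^2$ of distinct rows seen at the scale of the sample. For sequences and row-column exchangeable arrays the required size is $m\sqrt N$. For networks it is larger by a factor $\min(N,m^2/N)^{1/6}$. In particular, the critical sample size for $r$-node networks of linear neighborhood complexity is $r^{3/5}$.

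\medskip
\textbf{Keywords:} Finite exchangeability, networks, total variation, graphons, neighborhood complexity
\end{abstract}

\tableofcontents

\section{Introduction}
Representation theorems turn assumptions of symmetry into statistical models. By de Finetti's theorem, an infinitely exchangeable sequence is a mixture of i.i.d.\ sequences. By the theorem of \citet{aldous} and \citet{hoover}, an infinitely exchangeable network is a mixture of graphon models
\begin{equation}\label{eq:ah}
X_{ij}=\mathbf 1[\xi_{ij}\le W(U_i,U_j)],\qquad i<j,
\end{equation}
where the latent points $U_i$ are i.i.d., the $\xi_{ij}$ are independent uniform variables, and $W$ is symmetric with values in $[0,1]$.

For a sample of size $m$ from a population of size $r$ these representations are only approximate. \citet{df} gave two total variation bounds for sequences. The first is the birthday bound, of order $m^2/r$, which holds on any state space. The second is of order $Nm/r$ on an alphabet of $N$ letters, and an inequality of \citet{stam} improves it to $m\sqrt N/r$. \citet{va} carried the first bound over to matrices, by using the singular value decomposition to treat a matrix as a sequence of rows. At that level of generality, sequences, row-column exchangeable arrays and networks all obey bounds of the same order.

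We ask whether the second bound also survives the passage from sequences to matrices. The letters in a sequence of rows are the rows themselves, so the natural alphabet size $N$ is the number of distinct rows that remain when the population matrix is restricted to a sample of its columns. This number is often small. For planar graphs and for graphs of bounded twin-width it is $O(m)$, however large the population is.

The bound survives for arrays and fails for networks. For $1\le N\le m^2$, the population size needed for a good approximation in the worst case has the following order.
\begin{center}
\begin{tabular}{lcc}
 & $N\le m$ & $m\le N\le m^2$\\ \hline
row-column exchangeable arrays & $mN^{1/2}$ & $mN^{1/2}$\\
networks & $mN^{2/3}$ & $m^{4/3}N^{1/3}$
\end{tabular}
\end{center}
The difference comes from the diagonal. When a node is drawn twice, its two copies must be declared either tied or untied, and both choices may be conspicuous. We construct populations in which no infinitely exchangeable model can hide this defect.

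The closest earlier results are the birthday bound of \citet{va} and its versions for graphs in \citet{ls} and \citet{lrs}. Smaller errors are known for structured sequences: see \citet{gjk} for finite alphabets, \citet{hnw} for sequences observed through noise, and \citet{lunde} for node outcomes generated on a network. Those bounds do not concern the law of the ties. We know of no earlier sharp threshold for networks between the orders $m$ and $m^2$.

Section~\ref{sec:net} proves the upper and lower bounds for networks, which are our main results. Section~\ref{sec:arr} treats general arrays, where known tools for sequences suffice. The Discussion shows that the gap between the two cases closes for networks without large cliques. Technical lemmas are collected in the Appendix.

\section{Sharp thresholds for networks}\label{sec:net}
Throughout, $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and $C$ is an absolute constant that may change from line to line. A network is a symmetric binary matrix with zero diagonal. It is exchangeable if its law is unchanged when one permutation is applied to both rows and columns. For an exchangeable network $X$ on $r$ nodes, let $P_m$ be the law of the network on the first $m$ nodes, and set
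\[
\delta_m(X)=\inf_Q\|P_m-Q\|,\qquad
N_s(X)=\E\,\#\{(X_{i1},\dots,X_{is}):s<i\le r\}.
\]
The infimum is over the $m$-node marginals of all infinitely exchangeable networks. For a fixed graph and a set $S$ of nodes, $\rows(S)$ is the number of distinct neighborhoods in $S$ of nodes outside $S$.

We begin with the known bound for sequences, which is our benchmark.

\begin{thm}[\citet{stam}]\label{thm:stam}
Draw $m$ balls from an urn with $r$ balls of $N$ colors. The relative entropy of the color sequence drawn without replacement, with respect to the one drawn with replacement, is at most $(N-1)m(m-1)/\{2(r-1)(r-m+1)\}$.
\end{thm}

By Pinsker's inequality the total variation distance is at most $m\sqrt N/r$ when $r\ge2m$. For networks, $m\sqrt N$ is replaced by
\[
\tau(m,N)=m\min\{N^{2/3},\,(mN)^{1/3},\,m\}.
\]

\begin{thm}[Total variation bound for networks]\label{thm:upper}
If $X$ is an exchangeable network on $r\ge40m$ nodes and $N_{20m}(X)\le N$, then
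\[
\delta_m(X)\le144\,\tau(m,N)/r.
\]
\end{thm}

\begin{proof}
An exchangeable law is a mixture of uniform relabelings of fixed graphs. As functions of the law, $\delta_m$ is convex and $N_{20m}$ is linear, while $\tau$ is concave and nondecreasing in $N$. So we may assume that $X$ is a uniform relabeling of one graph $G$, with adjacency matrix $A$, and that $N=N_{20m}(X)\geq 1$.

Given a binary function $w$ on the nodes, let $Q_w$ be the law obtained by drawing $m$ nodes with replacement and tying two copies of $x$ exactly when $w(x)=1$. This is a graphon model. Since $\|P_m-Q_w\|\le m^2/r$, we may assume $N\le m^2$. Put
\[
p=m/r,\qquad \theta=\{N\min(m,N)\}^{1/3},\qquad \lambda=1/(p\theta)=r/\tau(m,N).
\]
We may also assume $\lambda\ge1$.

For $a\in\{0,1\}$, let $t_a(x,S)$ count the nodes $y\notin S\cup\{x\}$ such that $A_{xy}=a$ and $A_{yz}=A_{xz}$ for all $z\in S\setminus\{x\}$. This count is nonincreasing in $S$ and does not depend on whether $x\in S$. Let $R$ contain each node independently with probability $2p$, and define
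\[
u_a(x)=\E\min\{1,\lambda/t_a(x,R)\},
\]
with $\lambda/0=\infty$. Lemma~\ref{lem:replace} states that
\begin{equation}\label{eq:replace}
\|P_m-Q_w\|\le2p^2\sum_xu_{w(x)}(x)+36/\lambda .
\end{equation}
We choose $w(x)$ to minimize $u_{w(x)}(x)$, and it remains to bound the sum.

Let $R'$ be an independent copy of $R$, and let $U=R\cup R'$. If a set of size $s\le20m$ is enlarged at random to size $20m$, any given outside node stays outside with probability at least $1/2$. Hence $N_s(X)\le2N$ for such $s$. Also
\[
\E\big[2^{|U|};\,|U|>20m\big]\le2^{-20m}\,\E4^{|U|}\le2^{-20m}e^{12m}\le1.
\]
Thus $\E\,\rows(U)\le3N$, and likewise $\E\,\rows(R)\le3N$. Define
\[
v(x)=\E\min\{1,\lambda/\max_at_a(x,U)\}\le\E\frac{3\lambda}{1+t_0(x,U)+t_1(x,U)}.
\]
The sum of $1/(1+t_0+t_1)$ over $x\notin U$ equals $\rows(U)$, and $\Pr(x\notin U)\ge0.9$. Therefore $\sum_xv(x)\le12\lambda N$. Evaluating $u_0$ with $R$ and $u_1$ with $R'$ gives
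\begin{equation}\label{eq:product}
u_0(x)u_1(x)\le v(x).
\end{equation}

Call $x$ \emph{mixed} if $t_0(x,R)$ and $t_1(x,R)$ are both positive. Let $Z$ be the set of nodes that are mixed with probability at least $1/2$. If $x\notin Z$, then for some $a$ the event $t_{1-a}(x,R')=0$ has probability at least $1/4$. This event is independent of $R$, and on it $t_a(x,R)\ge\max\{t_0(x,U),t_1(x,U)\}$. So $u_a(x)\le4v(x)$.

To bound $|Z|$ we use an argument of \citet{bondy}. If $x\in R$ is mixed, two of the rows counted by $\rows(R)$ differ only in coordinate $x$. Join one such pair for each such $x$. The result is a forest, because a cycle in a cube uses each direction an even number of times. Hence $R$ contains at most $\rows(R)$ mixed nodes, and taking expectations gives $p|Z|\le3N$. Since also $|Z|\le r=m/p$, we have $|Z|\le3\min(m,N)/p$.

Applying \eqref{eq:product} and the Cauchy--Schwarz inequality on $Z$, we obtain
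\[
\sum_x\min_au_a(x)\le48\lambda N+\sqrt{12\lambda N|Z|}\le\frac{48N}{p\theta}+\frac{6\theta}{p}\le\frac{54\theta}{p},
\]
where the last step uses $N\le\theta^2$. Now \eqref{eq:replace} gives $\|P_m-Q_w\|\le144p\theta$.
\end{proof}

This proof uses only the laws $Q_w$. The next theorem shows that no other infinitely exchangeable approximation lowers the threshold.

\begin{thm}[Sharpness for networks]\label{thm:lower}
For every $\epsilon>0$ there is $c>0$ with the following property. Whenever $1\le N\le m^2$ and $40m\le r\le c\,\tau(m,N)$, some exchangeable network $X$ on $r$ nodes has $N_{20m}(X)\le N$ and $\delta_m(X)\ge1-\epsilon$.
\end{thm}

The population will contain $T$ small cliques of equal size. Two independent draws from their union are tied with probability $1/T$, and two distinct draws are tied slightly less often. A graphon could imitate this deficit by using more cliques, or by leaving some nodes outside every clique. To prevent this we place the cliques at the leaves of a tree, in which each level certifies the level below it.

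\begin{proof}
\emph{Step 1: parameters.} Let $\Gamma\ge2$ be the absolute constant of Lemma~\ref{lem:level}, and fix an even integer $B$ with $4B^{-1/16}\le1/(2\Gamma^2)$. We choose, in this order, a small absolute constant $c_0$, a large $K=K(\epsilon)$, and a small $c$. Put
\[
\kappa=c_0\min(m,N),\quad D=\Big\lceil\frac{N}{K^3\min(m,N)}\Big\rceil,\quad
\rho=(D/\kappa)^{1/3},\quad d=\Big\lceil\frac1{K\rho}\Big\rceil,\quad k=\lfloor m/2\rfloor.
\]
The hypotheses force $\min(m,N)\ge40/c$. So $\kappa$ is as large as we wish in terms of $K$, and $o(1)$ will refer to $\kappa\to\infty$. Using $N\le\min(m,N)^2$, we find
\begin{equation}\label{eq:par}
\kappa^{-1/3}\le\rho\le C/K,\qquad 1/d\ge K\rho/C,\qquad \kappa D\le2c_0N.
\end{equation}

\emph{Step 2: the population.} Choose $L$ with $\kappa/(B\rho)<B^{L-1}\le\kappa/\rho$. Take a rooted tree with levels $0,\dots,L$, in which sites at level $L-1$ have $D$ children and earlier sites have $B$ children. Level $l<L$ has $T_l=B^l$ sites, and level $L$ has
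\[
T_L=DB^{L-1}\in(\kappa^2\rho^2/B,\ \kappa^2\rho^2]
\]
sites. The \emph{color} of a site is its position among its siblings.

Put $n_L=dT_L$, and $n_l=2^{l+1-L}n_L$ for $l<L$. Replace each site of level $l$ by a clique of $d_l=n_l/T_l$ nodes, which is an integer. Join each clique completely to its parent clique. This gives at most $3n_L$ \emph{tree nodes}. The whole population has $r_0=\lceil kn_L/\kappa\rceil$ nodes, of which at most $r_0/16$ are tree nodes when $c_0$ is small.

The other nodes make levels and colors observable. There are $J=O(\log\kappa)$ classes of \emph{markers}, each of size $\lfloor r_0/(16J)\rfloor$. For each level, one class is joined to the tree nodes of that level. For each binary digit of the color, one class is joined to the tree nodes having that digit equal to one. The last class, number $J$, has no tree neighbors. The remaining nodes, at least $7r_0/8$ of them, form an ordered \emph{ruler}. Class $j$ is joined to the initial segment of the ruler that brings its degree to $\lfloor r_0(1/2+j/(4J))\rfloor$. There are no other ties.

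Since $r_0\ge m\kappa\rho/(CK)\ge\tau(m,N)/(CK^2)$, we have $r\le r_0$ for small $c$. Let $X$ be the network on $r$ nodes drawn without replacement.

On any set $S$, the markers and the ruler show at most $2J+1$ rows. Tree nodes with no tree neighbor in $S$ show at most $BL+D$ rows, one for each level and color. Each tree node in $S$ has neighbors in at most $B+D+2$ cliques, and each clique shows at most one row. A random $S$ of size $20m$ contains at most $C\kappa$ tree nodes on average. Thus $N_{20m}(X)\le C\kappa D\le N$, by \eqref{eq:par} and the choice of $c_0$.

\emph{Step 3: reading the labels.} We now construct a test on $m$-node networks. Consider the network on the first $m-k$ nodes. For each $j\le J$, select the first node whose relative degree there is within $1/(8J)$ of $1/2+j/(4J)$, and reject if there is none. Nodes other than markers have population degree at most $r_0/8$. By Hoeffding's inequality for sampling without replacement, with $P_m$-probability $1-o(1)$ the $j$th selected node belongs to class $j$ for every $j$.

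A population node is a tree node exactly when it is tied to a level marker and not to class $J$, and its ties to the markers then give its level and color. Apply this rule to the ties between the last $k$ nodes and the selected nodes. Each of the $k$ nodes receives a valid level and color, or else a blank label. Under $P_m$ all labels are correct with probability $1-o(1)$.

Under an infinitely exchangeable law, condition on $W$ in \eqref{eq:ah} and on all variables indexed by the first $m-k$ nodes. The pairs formed by $U_i$ and the label of $i$ are then i.i.d.\ over the last $k$ nodes. So these nodes follow a \emph{labeled graphon model}: their latent points are i.i.d.\ from some law $\mu$, labels are functions of the latent points, and ties are conditionally independent with probabilities $W$.

\emph{Step 4: the test.} Put
\[
\pi_l=n_l/r_0,\quad s_l=k\pi_l,\quad \Delta_l=5+\kappa^{5/4}/T_l,\quad
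\eta_l=\sqrt K\rho\,\Gamma^{l-L}.
\]
Then $2^{l-L-1}\kappa\le s_l\le\kappa$ and $\eta_l\le C/\sqrt K$. Among the last $k$ nodes, count the nodes of level $l$, the ordered tied pairs within level $l$, and the ties between levels $l$ and $l-1$. Divide these counts by
\[
k\pi_l,\qquad k(k-1)\pi_l^2/T_l,\qquad k(k-1)\pi_l\pi_{l-1}/T_{l-1},
\]
respectively, and call the ratios $\hat v_l,\hat e_l,\hat f_l$. The test accepts if the following hold at every level where they are defined.
\begin{itemize}
\item[(a)] $|\hat v_l-1|\le\eta_l$, $\hat e_l\le1+\eta_l$ and $\hat f_l\ge1-\eta_l$. In addition, $\hat e_0\ge1-\eta_0$ and $\hat e_L\le1-1/(2d)$.
\item[(b)] Two nodes of level $l-1$ with a common neighbor of level $l$ are tied.
\item[(c)] Two nodes of level $l$ with the same color and a common neighbor of level $l-1$ are tied.
\item[(d)] The subnetwork on levels $l,\dots,L$ has maximum degree at most $\Delta_l$.
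\end{itemize}

We record two estimates. Since $B^{L-1}\le\kappa^{4/3}$, we have $\Delta_lT_l\le CB^{(l-L)/16}\kappa^{4/3}$ for $l<L$. Also $\Delta_L\le6$. The choice of $B$ and the bound $\rho\ge\kappa^{-1/3}$ now give
\begin{equation}\label{eq:sigma}
\sigma_l:=\frac{\Delta_lT_l}{s_l^2}\le\frac{C2^{l-L}\eta_l^2}{K}\quad(l\le L),\qquad
\frac{\Delta_l^2T_l^2}{s_l^3}\le\frac{C\eta_l}{\sqrt K}\quad(l<L).
\end{equation}
Note also that $1/r_0\le1/n_l\le1/s_l\le\sigma_l$.

\emph{Step 5: the population passes.} We may work with the true labels. Conditions (b) and (c) always hold. Each degree in (d) is hypergeometric with mean at most $3\kappa/T_l$, so it exceeds $\Delta_l$ with probability at most $(3e\kappa^{-1/4})^5$. At most $3\kappa$ tree nodes are drawn on average, so (d) fails with probability $O(\kappa^{-1/4}\log\kappa)$.

The means of $\hat v_l,\hat e_l,\hat f_l$ are $1$, $(1-1/d_l)r_0/(r_0-1)$ and $r_0/(r_0-1)$. Since $d_0=n_0$ and $1/d\ge\sqrt K\eta_L/C$, these means satisfy (a) with margin $\eta_l/2$. Under sampling without replacement, the inclusions of two disjoint sets are negatively correlated. Only overlapping terms therefore contribute positively to the variances, which are at most $C\sigma_l$, $C\sigma_l$ and $C\sigma_{l-1}$. By Chebyshev's inequality and \eqref{eq:sigma}, condition (a) fails with probability at most $C/K$. So the test accepts with $P_m$-probability at least $1-\epsilon/2$.

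\emph{Step 6: every graphon fails.} Suppose that a labeled graphon model satisfies (a)--(d) with probability greater than $\epsilon/2$. We derive a contradiction, which by Step 3 completes the proof.

Call a latent point $x$ a \emph{hub} if, for some $l$ not exceeding its level,
\[
k\int_{\text{levels}\,\ge\,l}W(x,x')\,\mu(dx')>H\Delta_l,
\]
where $H$ is a large constant. Split the $k$ nodes into two halves. The first hub in either half has a binomial number of such neighbors in the other half, with mean at least $H\Delta_l/3$. By Chebyshev's inequality, the probability that a hub is drawn and (d) holds is at most $C/H$. Choose $H=H(\epsilon)$ to make this at most $\epsilon/4$, and relabel all hubs as blank. The new model has no hubs and passes with probability at least $\epsilon/4$. We work with it from now on.

Let $v_l,e_l,f_l$ be the means of $\hat v_l,\hat e_l,\hat f_l$. By Lemma~\ref{lem:var}, the variances are at most $C\sigma_lv_l$, $CH\sigma_le_l$ and $CH\sigma_{l-1}f_l$. Each inequality in (a) holds with probability at least $\epsilon/4$. For large $K$, Chebyshev's inequality and \eqref{eq:sigma} therefore give
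\begin{equation}\label{eq:means}
|v_l-1|,\ e_l-1,\ 1-f_l\le2\eta_l,\qquad e_0\ge1-2\eta_0,\qquad e_L\le1-\frac1{2d}+\eta_L.
\end{equation}

Let $\mu_l$ be the restriction of $\mu$ to level $l$, divided by $\pi_l$. The normalized degree within level $l$, and its distance from the constant one, are
\[
a_l(x)=T_l\int W(x,x')\,\mu_l(dx'),\qquad h_l=\int(\sqrt{a_l}-1)^2\,d\mu_l.
\]
Thus $\mu_l$ has mass $v_l$, and $\int a_l\,d\mu_l=e_l$. Fix $l\ge1$. For $x$ of level $l$ and $z$ of level $l-1$, let $[x]$ be the set of points with the same label as $x$, and define
\begin{align*}
\phi(x)&=T_{l-1}\int W(x,z')\,\mu_{l-1}(dz'),\\
\alpha(x,z)&=T_{l-1}\int W(x,z')\{1-W(z,z')\}\,\mu_{l-1}(dz'),\\
b(x,z)&=T_l\int_{[x]}W(x',z)\,\mu_l(dx'),\\
\beta(x,z)&=T_l\int_{[x]}W(x',z)\{1-W(x,x')\}\,\mu_l(dx').
\end{align*}
The measure $\nu(dx,dz)=T_{l-1}W(x,z)\mu_l(dx)\mu_{l-1}(dz)$ has mass $f_l$. With the weight $\omega=1/\max(1,b,\phi)$, we measure violations of (b) and (c) by
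\[
y_l=\int\alpha\,d\nu,\qquad y_l'=\int\omega\beta\,d\nu.
\]

If a count $Y$ has $\Var\,Y\le CM\,\E Y$ and $\Pr(Y=0)\ge\epsilon/4$, then $\E Y\le CM/\epsilon$. The number of triples violating (b) has mean at least $s_{l-1}^3y_l/(2T_{l-1}^2)$. As there are no hubs, Lemma~\ref{lem:var} applies to it with $M=(H\Delta_{l-1})^2$. By \eqref{eq:sigma}, $y_l\le\eta_l$ for large $K$.

Next count the triples $(x,x',z)$ violating (c), each with weight $\omega(x,z)$. The mean is at least $s_{l-1}^3y_l'/(2T_{l-1}T_l)$. To apply Lemma~\ref{lem:var}, integrate the free points against $k\mu$. If only $x$ or only $x'$ is free, the bound $\omega\le1/b$ gives at most $\kappa/T_l$. If only $z$ is free, the bound $\omega\le1/\phi$ gives at most $\kappa/T_{l-1}$. If two points are free, integrating a free point of level $l$ first gives at most $H\Delta_{l-1}\kappa/T_l$. So we may take
\[
M=1+\kappa/T_{l-1}+H\Delta_{l-1}\kappa/T_l.
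\]
For $l<L$ we have $M\le3H\Delta_{l-1}^2$ and $T_l=BT_{l-1}$, so \eqref{eq:sigma} again gives $y_l'\le\eta_l$. For $l=L$ we have $\kappa/T_{L-1}\le C$, $\Delta_{L-1}\le C\kappa^{1/4}$ and $\kappa/T_L\le C\kappa^{-1/3}$. Then $M\le CH$, and for large $K$,
\[
y_L'\le\frac{CH\,T_{L-1}T_L}{\epsilon\kappa^3}\le\frac{CH\rho}{\epsilon}\le\eta_L.
\]

Now apply Lemma~\ref{lem:level} at each level in turn, with $\gamma=2\eta_l$. Its conclusion $h_l\le2\Gamma\eta_l=2\eta_{l+1}$ supplies the remaining hypothesis at the next level. At the last level it gives $e_L\ge1-54\eta_L$. Since $1/d\ge\sqrt K\eta_L/C$, this contradicts \eqref{eq:means} when $K$ is large.
\end{proof}

A class of graphs has \emph{linear neighborhood complexity} if $\rows(S)=O(|S|)$, uniformly over its graphs and their nonempty sets $S$. \citet{szz} show that every small hereditary class has this property, where small means having at most $r!\,e^{O(r)}$ labeled graphs on $r$ nodes. Planar graphs and graphs of bounded twin-width are examples.

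\begin{cor}[Linear neighborhood complexity]
Exchangeable networks on $r$ nodes with values in a class of linear neighborhood complexity satisfy $\delta_m=O(m^{5/3}/r)$. There is such a class in which the largest value of $\delta_m$ tends to one whenever $r\ge40m$ and $m/r^{3/5}\to\infty$.
\end{cor}

\begin{proof}
The first claim is Theorem~\ref{thm:upper} with $N=O(m)$. For the second, take the populations of Theorem~\ref{thm:lower} with $N=m$, so that $D=1$, together with their induced subgraphs. Let $|S|=s\geq 1$. Ruler nodes have nested neighborhoods and show at most $s+1$ rows. At most $s$ classes of level markers have a tree neighbor in $S$, and the others show at most $s+1$ rows. There are $O(1)$ other marker classes. Tree nodes show at most $(B+2)s+B(s+1)$ rows. Hence $\rows(S)\le Cs$.
\end{proof}

\section{Sharp thresholds for general arrays}\label{sec:arr}
Now let $X$ be a binary $r\times q$ array whose law is invariant under separate permutations of rows and columns. Let $\delta_{m,n}(X)$ be the distance from the law of its $m\times n$ corner to the set of corner laws of infinitely row-column exchangeable arrays. Rows and columns can now be resampled one after the other, and the bound for sequences carries over. Sharpness follows from the collision test for uniformity, whose analysis under i.i.d.\ sampling is due to \citet{gr} and \citet{dgpp}.

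\begin{thm}[Total variation bound for arrays]\label{thm:arr}
Let $r\ge2m$ and $q\ge2n$. Suppose that, on average, the first $n$ columns of $X$ show at most $N$ distinct rows and the first $m$ rows show at most $N'$ distinct columns. Then
\[
\delta_{m,n}(X)\le m\sqrt N/r+n\sqrt{N'}/q.
\]
Conversely, for every $\epsilon>0$ there is $c>0$ such that, whenever $N\le m^2$ and $2m\le r\le cm\sqrt N$, some row-column exchangeable $r\times r$ array with at most $N$ distinct rows and at most $N$ distinct columns has $\delta_{m,m}\ge1-\epsilon$.
\end{thm}

\begin{proof}
Condition on the population matrix. Given the sampled columns, the sampled rows are draws from an urn whose colors are the distinct rows. By Theorem~\ref{thm:stam} and Jensen's inequality, drawing them with replacement costs at most $m\sqrt N/r$. The rows so drawn can be enlarged to a uniform set of $m$ rows, so drawing the columns with replacement then costs at most $n\sqrt{N'}/q$. The resulting law is infinitely row-column exchangeable.

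For the converse, take $K$ large and then $c$ small, so that $N$ and $m$ are large. Choose $M=2^j$ with $N/(2K^2)<M\le N/K^2$, and put $d=\lceil m/(K\sqrt M)\rceil$. Then $Md\ge r$ and $1/d\ge K\sqrt M/(2m)$. Draw $r$ strings without replacement from an urn with $d$ copies of each element of $\{0,1\}^j$. Let each column report one coordinate of the strings, chosen uniformly and independently.

Put $k=\lfloor m/2\rfloor$. The test rejects unless the first $m-k$ rows show exactly $j$ distinct columns, and otherwise selects the first column of each kind. In our array this finds all $j$ coordinates with probability $1-o(1)$ as $m\to\infty$. Let $S$ be $M$ times the proportion of pairs, among the last $k$ rows, that agree on the selected columns. The test accepts if $S\le1-1/(4d)$.

For the true strings, $\E S=M(d-1)/(Md-1)\le1-1/(2d)$. Let $p_i$ be the probability that $i$ given balls are among these $k$. The centered indicator of agreement between two balls has zero row sums. So the number of agreeing pairs has variance at most $M\binom d2(p_2-2p_3+p_4)$, which is at most its mean. Hence $\Var\,S\le CM/k^2$, and the test accepts with probability at least $1-C/K^2-o(1)$.

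Under an infinitely row-column exchangeable law the rows are conditionally i.i.d. After conditioning also on the first $m-k$ rows, the last $k$ strings are i.i.d.\ from some law $(\pi_i)$. Write $\E S=M\sum_i\pi_i^2=1+\gamma$, where $\gamma\ge0$, and put $\xi=\sqrt M/k\le C/K$. Since $\pi_i\le1/M+\sqrt{\gamma/M}$,
\[
\Var\,S\le C\xi^2(1+\gamma)+\frac{CM^2}{k}\sum_i\pi_i\Big(\pi_i-\frac1M\Big)^2
\le C\{\xi^2(1+\gamma)+\xi(\gamma+\gamma^{3/2})\}.
\]
Acceptance requires a deviation of at least $\gamma+K\xi/C$, which by Chebyshev's inequality has probability at most $C/K$.
\end{proof}

When $N$ is of order $m$, the critical sample size is thus $r^{2/3}$ for square arrays and $r^{3/5}$ for networks.

\section{Discussion}
Sequences, arrays and networks share the birthday bound, but only the first two share the bound in terms of alphabet size. The test in Theorem~\ref{thm:lower} is an instance of the tests of infinite against finite extendibility proposed by \citet{va}. Theorem~\ref{thm:upper} limits all such tests based on one $m$-node sample: against a population with $N_{20m}\le N$, power exceeds level by at most $144\,\tau(m,N)/r$.

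Our examples contain large cliques, and this is unavoidable.

\begin{thm}[Networks without large cliques]
In the setting of Theorem~\ref{thm:upper}, suppose that no clique of $X$ has more than $s$ nodes. Then $\delta_m(X)\le52\,m\sqrt{sN}/r$.
\end{thm}

\begin{proof}
Reduce to a fixed graph as before. Take $w\equiv0$ and $\lambda=1/(p\sqrt{sN})$, which we may assume is at least one. The Caro--Wei inequality says that $\sum_x1/(1+\deg x)$ is at most the independence number of a graph \citep[see][]{as}. Apply it to the complement of the graph induced on each group of nodes with a common row on $R$. This gives $\sum_{x\notin R}1/\{1+t_0(x,R)\}\le s\,\rows(R)$. Hence $\sum_xu_0(x)\le8\lambda sN$, and \eqref{eq:replace} gives the result.
\end{proof}

Two questions remain open. First, our lower bounds locate the threshold up to a constant factor, but they do not show that the error is of exact order $\tau/r$ when $r$ is much larger than $\tau$. Second, for classes with $\rows(S)=O(|S|^a)$ at every scale, where $1<a<2$, Theorem~\ref{thm:upper} allows samples of size $o(r^{3/(4+a)})$. Our examples with $N=m^a$ are built to obey the row bound at the scale $m$, so they do not settle whether this exponent is optimal for such classes.

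\appendix
\section{Technical lemmas}
The first lemma uses the notation of the proof of Theorem~\ref{thm:upper}. The cost of drawing nodes twice is the trace of a matrix of second differences. Bessel's inequality controls the off-diagonal entries of that matrix, and equal rows transfer this control to the diagonal.

\begin{lem}[Sampling nodes with and without replacement]\label{lem:replace}
If $p=m/r\le1/40$, then \eqref{eq:replace} holds for every $w$ and every $\lambda>0$.
\end{lem}

\begin{proof}
Fix a set $\mathcal A$ of $m$-node networks. For a graph with at least $m$ nodes, let $F$ be the probability that $m$ of them, drawn without replacement, form a network in $\mathcal A$. For smaller graphs put $F=P_m(\mathcal A)$. Then $F\in[0,1]$ is invariant under isomorphism.

Let $G_b$ consist of $b$ copies of each node of $G$, with copies of $x$ tied exactly when $w(x)=1$. Let $\Phi_b$ be the mean of $F$ on the subgraph obtained by keeping each node of $G_b$ independently with probability $p/b$. Then $\Phi_1=P_m(\mathcal A)$. As $b\to\infty$ the multiplicities become independent Poisson variables of mean $p$, so
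\[
\Phi_b-\Phi_1\to\Pr\{\mathrm{Poisson}(m)\ge m\}\,\{Q_w(\mathcal A)-P_m(\mathcal A)\}.
\]
The probability on the right is at least $1/2$. Summing over $b=1,2,4,\dots$, it suffices to show
\begin{equation}\label{eq:double}
|\Phi_{2b}-\Phi_b|\le\frac1b\Big\{\frac{p^2}2\sum_xu_{w(x)}(x)+\frac9\lambda\Big\}.
\end{equation}

First let $b=1$, and regard $F$ as a function of the vector $M$ of multiplicities. For $0\le s\le1$, let the $M_x\in\{0,1,2\}$ be independent, with
\[
\Pr(M_x=1)=p-sp^2/2,\qquad \Pr(M_x=2)=sp^2/4.
\]
Then $\E F(M)$ equals $\Phi_1$ at $s=0$ and $\Phi_2$ at $s=1$. Write $M_x=K_x\sigma_x$, where all factors are independent, the $\sigma_x$ are uniform on $\{0,1\}$, and $\Pr(K_x=j)=2\Pr(M_x=j)$ for $j=1,2$. The support $S$ of $K$ contains each node independently with probability at most $2p$. For $x,y\notin S$, possibly equal, put
\[
g(x,y)=\E\big[F(M+1_x+1_y)-F(M+1_x)-F(M+1_y)+F(M)\mid K\big].
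\]
Differentiating the product measure gives
\begin{equation}\label{eq:trace}
\frac{d}{ds}\E F(M)=\frac{p^2}4\sum_x\E[g(x,x)\mid x\notin S].
\end{equation}

Given $K$, expand $F$ as a function of $\sigma$ in the Walsh basis. If $x\ne y$ and $K_x=K_y=1$, the coefficient at $\{x,y\}$ is $g(x,y)/4$, where $g$ is computed after setting $K_x$ and $K_y$ to zero. The squared coefficients sum to at most one, and $\Pr(K_x=1)\ge p$. Taking expectations yields
\[
\E\sum_{x,y\notin S,\ x\ne y}g(x,y)^2\le32/p^2.
\]

Write $t(x)=t_{w(x)}(x,S)$. If $y$ is counted by $t(x)$, then $M+1_y$ and $M+1_x$ give isomorphic graphs, as do $M+1_x+1_y$ and $M+2\cdot1_x$. So $g(x,y)=g(x,x)$, and
\[
\E\sum_{x\notin S}t(x)g(x,x)^2\le32/p^2.
\]
Since $|g|\le2$, we also have $|g(x,x)|\le2\min\{1,\lambda/t(x)\}+t(x)g(x,x)^2/\lambda$. Insert this in \eqref{eq:trace}, and use $\Pr(x\notin S)\ge0.95$ and the monotonicity of $t_a(x,S)$ in $S$. This proves \eqref{eq:double} for $b=1$.

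That argument applies to any graph, any rate at most $1/40$, and any invariant $F\in[0,1]$. Apply it to $G_b$ with rate $p/b$, parameter $b\lambda$, and the inherited $w$. Let $S$ be a set of nodes of $G_b$, with projection $\bar S$ in $G$, and let $x'$ be a copy of $x$. If $y$ is counted by $t_{w(x)}(x,\bar S)$, then all $b$ copies of $y$ are counted by $t_{w(x)}(x',S)$. This remains true when $S$ contains copies of $x$, because $A_{xy}=w(x)$. When $S$ has rate $2p/b$, its projection has rate at most $2p$. So the new value of $u_{w(x)}(x')$ is at most $u_{w(x)}(x)$, and \eqref{eq:double} follows.
\end{proof}

The last two lemmas concern a labeled graphon model on $k$ nodes. The first is a standard second moment estimate.

\begin{lem}[Variance of counts]\label{lem:var}
Let $j\le3$ and $Y=\sum_IY_I$, where $I$ ranges over ordered $j$-tuples of distinct nodes, and $Y_I\in[0,1]$ is a fixed function of the latent points and ties within $I$. Let $M\ge1$. Suppose that whenever the latent points and mutual ties of a nonempty part of $I$ are fixed, leaving $i$ nodes free, the conditional mean of $Y_I$ is at most $Mk^{-i}$. Then $\Var\,Y\le CM\,\E Y$.
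\end{lem}

\begin{proof}
Terms with disjoint tuples are independent. Given all variables within $I$, the sum of $Y_{I'}$ over tuples $I'$ meeting $I$ has conditional mean at most $CM$. Multiply by $Y_I$, take expectations, and sum over $I$.
\end{proof}

\begin{lem}[Passing down one level]\label{lem:level}
Use the notation of Step 6 in the proof of Theorem~\ref{thm:lower}. There is an absolute constant $\Gamma\ge2$, not depending on $B$ or $D$, such that the following hold for $0<\gamma\le1/2$.
\begin{itemize}
\item[(i)] If $|v_0-1|\le\gamma$ and $|e_0-1|\le\gamma$, then $h_0\le\Gamma\gamma$.
\item[(ii)] If $l\ge1$ and each of
\[
|v_{l-1}-1|,\ \ |v_l-1|,\ \ e_{l-1}-1,\ \ e_l-1,\ \ 1-f_l,\ \ y_l,\ \ y_l',\ \ h_{l-1}
\]
is at most $\gamma$, then $e_l\ge1-27\gamma$ and $h_l\le\Gamma\gamma$.
\end{itemize}
\end{lem}

\begin{proof}
We use the identity $h_l=e_l+v_l-2\int\sqrt{a_l}\,d\mu_l$. Since $T_0=1$ we have $a_0\le v_0$. Hence $\int\sqrt{a_0}\,d\mu_0\ge e_0/\sqrt{v_0}$, which gives $h_0\le5\gamma$.

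For (ii), put $a(z)=\max\{a_{l-1}(z),1/2\}$. Let $\zeta$ be the product of $\mu_{l-1}$ with the uniform law on the $T_l/T_{l-1}$ colors of level $l$. The function $b(x,z)$ depends only on $z$ and the color of $x$, and the image of $\nu$ on these two coordinates is $b\,d\zeta$. Since $\mu_{l-1}(a_{l-1}<1/2)\le12h_{l-1}$, the hypotheses give
\begin{equation}\label{eq:facts}
\int b\,d\zeta\ge1-\gamma,\qquad\int a\,d\zeta\le1+7\gamma,\qquad\int(\sqrt a-1)^2\,d\zeta\le\gamma.
\end{equation}

Let $g$ be nondecreasing and $2$-Lipschitz on $[0,\infty)$, with $g(0)=0$. We claim that
\begin{equation}\label{eq:key}
\int g(a_l)\,d\mu_l\ge\int\frac{b\,g(\min\{b,3a\})}{a}\,d\zeta-18\gamma.
\end{equation}
By the definitions, $\phi(x)\le a(z)+\alpha(x,z)$ and $a_l(x)\ge b(x,z)-\beta(x,z)\ge0$. Put $\psi=\max(\phi,a)$ and $\theta=\min(1,3a/b)$. Then
\[
g(a_l)\ge g(\theta b)-2\theta\beta,\qquad
\frac\theta\psi\le3\omega,\qquad
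g(\theta b)\Big(\frac1a-\frac1\psi\Big)\le\frac{6(\psi-a)}{\psi}\le12\alpha.
\]
Together these give $g(a_l)/\psi\ge g(\theta b)/a-12\alpha-6\omega\beta$. Integrate against $\nu$. Its first marginal is $\phi\,d\mu_l$ and $\psi\ge\phi$, so the left side integrates to at most $\int g(a_l)\,d\mu_l$. This proves \eqref{eq:key}.

First take $g(s)=s$. For $t\ge0$ we have $t\min(t,3)\ge2t-1+(\sqrt t-1)^2$. Using this with $t=b/a$, together with \eqref{eq:facts}, gives
\[
e_l\ge1-27\gamma+\int(\sqrt b-\sqrt a)^2\,d\zeta.
\]
This proves the lower bound on $e_l$. Since $e_l\le1+\gamma$, it also shows that $\int(\sqrt b-1)^2\,d\zeta\le58\gamma$.

Next take $g(s)=\min(2s,\sqrt s)$. The integrand on the right of \eqref{eq:key} is nonnegative, and it equals $b^{3/2}/a$ near $(a,b)=(1,1)$. For a large absolute constant $C$, it is therefore at least
\[
\tfrac12+\tfrac32b-a-C\{(\sqrt a-1)^2+(\sqrt b-1)^2\}.
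\]
Near $(1,1)$ this follows from Taylor's theorem. Elsewhere the term in braces is at least a positive constant times $1+b$, so the displayed expression is negative. Integrating, and recalling that $\zeta$ has mass $v_{l-1}\ge1-\gamma$, we obtain $\int\sqrt{a_l}\,d\mu_l\ge1-C\gamma$. Hence $h_l\le C\gamma$.
\end{proof}

\end{document}
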